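# An elementary validation of unbiased Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacob, O'Leary and Atchadé showed that two coupled Markov chains yield an unbiased estimator of a stationary expectation, with finite variance and finite expected cost. We prove this theorem, under its original assumptions, from one inequality between real numbers that is checked by separating two cases. The proof needs no decay estimate for the differences between the chains, no Hölder, Minkowski or Cauchy–Schwarz inequality, and no completeness of $L^2$. The same device gives their bound on the bias correction, at the same rate and without the Poisson equation or martingales, and it covers meeting times with polynomial tails. We also give short proofs of their two remaining propositions.

## 1 Introduction

A Markov chain Monte Carlo (MCMC) average is usually biased when the chain starts away from equilibrium, and averaging independent runs does not reduce that bias. Building on Glynn and Rhee (2014), Jacob et al. (2020) cancel it by running two copies of the chain, one step apart, until they meet. Their main theorem states that the resulting estimator is unbiased, with finite variance and finite expected cost. The difficulty in proving it is that the estimator is a sum of unbounded terms, and the number of terms is random and depends on the terms themselves.

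In this article we bound that sum by the number of terms times the largest term. Either the largest term is at most a fixed power of the meeting time, or the meeting time is at most a small power of the largest term. The assumption on the meeting time handles the first case, and the moment assumption on the test function handles the second. Dominated convergence then finishes the proof.

The original proof follows Glynn and Rhee (2014) and Vihola (2018). It shows that the differences between the chains decay in $L^2$, and deduces that the partial sums form a Cauchy sequence. Middleton et al. (2020) extend the theorem to polynomial tails, and Douc et al. (2023) and Wang and Wang (2023) obtain higher moments. The shortest earlier argument known to us applies Minkowski's inequality to the sum and Hölder's inequality to each term, as in Wang and Wang (2023, Appendix A.3); see Wang and Rhee (2026, Section 7.3) for a recent use. We compare it with ours in Section 3. Closest in spirit is the observation of Atchadé and Jacob (2024, Section 2.1) that, for a bounded test function, the sum is dominated by a multiple of the meeting time. Our proof extends that observation to all the test functions allowed by the theorem.

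The ingredients are classical. Separating the two cases is a crude form of Young's inequality for products, and bounding a weighted maximum by a series is a standard step (e.g. Kloeden and Neuenkirch, 2007). Our contribution is to show that together they replace the $L^2$ analysis.

Section 2 recalls the estimators and assumptions. Section 3 states the results, and Section 4 discusses them. All proofs are in Appendix A, and none relies on a result from the articles cited above. The whole proof of the main theorem is Section A.1.

## 2 Estimators from coupled chains

### 2.1 Setting and assumptions

Let $P$ be a Markov kernel on a Polish space $\mathcal X$, with invariant distribution $\pi$. The goal is to estimate $\pi(h)=\int h\,d\pi$ for a real-valued, $\pi$-integrable function $h$. Let $\bar P$ be a kernel on $\mathcal X\times\mathcal X$ such that $\bar P((x,y),\cdot)$ has marginals $P(x,\cdot)$ and $P(y,\cdot)$.

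Take $X_0$ and $Y_0$ with a common law $\pi_0$, and draw $X_1\sim P(X_0,\cdot)$. The pair $Z_t=(X_t,Y_{t-1})$, $t\ge1$, then moves according to $\bar P$. Thus $X_t$ and $Y_t$ both have law $\pi_0P^t$. The meeting time is $\tau=\inf\{t\ge1:X_t=Y_{t-1}\}$. The assumptions are those of Jacob et al. (2020).

**Assumption 2.1.** We have $\lim_{t}\mathbb E[h(X_t)]=\pi(h)$, and $\sup_{t\ge0}\mathbb E[|h(X_t)|^{2+\eta}]\le D$ for some $\eta>0$ and $D<\infty$.

**Assumption 2.2.** For some $C<\infty$ and $\delta\in(0,1)$, the bound $\mathbb P(\tau>t)\le C\delta^t$ holds at every $t\ge0$.

**Assumption 2.3.** If $t\ge\tau$, then $X_t=Y_{t-1}$.

### 2.2 Time-averaged estimator and signed measure

Write $\Delta_t=h(X_t)-h(Y_{t-1})$. For integers $\ell\ge0$ and $m\ge k\ge0$, define

$$
H_\ell=h(X_\ell)+\sum_{t=\ell+1}^{\tau-1}\Delta_t,
\qquad
H_{k:m}=\frac1{m-k+1}\sum_{\ell=k}^mH_\ell,
$$

where empty sums are zero. Computing time is counted in draws from $P$ or $\bar P$, and $H_{k:m}$ requires $\max(m,\tau)$ of them. Counting the occurrences of each $\Delta_t$ gives

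$$
H_{k:m}=\frac1{m-k+1}\sum_{\ell=k}^m h(X_\ell)+\mathrm{BC}_{k:m},
\qquad
\mathrm{BC}_{k:m}=\sum_{t=k+1}^{\tau-1}\min\Big(1,\frac{t-k}{m-k+1}\Big)\Delta_t. \tag{2.1}
$$

The term $\mathrm{BC}_{k:m}$ is called the bias correction.

Formula (2.1) is the integral of $h$ against a random signed measure $\hat\pi=\hat\pi_+-\hat\pi_-$, where $\hat\pi_+$ collects the atoms coming from $(X_t)$ and $\hat\pi_-$ those coming from $(Y_t)$. Both are nonnegative measures of mass at most $\tau$. A superscript $R$, as in $\hat\pi^R$, denotes an average of $R$ independent copies.

## 3 Properties

Propositions 3.1–3.4 contain the four propositions of Jacob et al. (2020), in the same order. The first is the main theorem.

**Proposition 3.1.** *Let Assumptions 2.1–2.3 hold and let $m\ge k\ge0$. Then $\mathbb E[H_{k:m}]=\pi(h)$, and both the variance and the expected computing time of $H_{k:m}$ are finite.*

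The proof rests on the following inequality. For any integer $n\ge1$ and nonnegative numbers $a_1,a_2,\ldots$,

$$
\Big(n\max_{1\le t\le n}a_t\Big)^2\;\le\; n^{2+8/\eta}+\sum_{t\ge1}\frac{a_t^{2+\eta}}{t^2}. \tag{3.1}
$$

On the right, $n$ and the sequence $(a_t)$ occur in separate terms. When both are random, we can therefore take expectations without knowing how they depend on one another.

For comparison, the termwise argument in its shortest form reads

$$
\begin{aligned}
\Big\|\sum_{t\ge1}|\Delta_t|\Big\|_2
&\le\sum_{t\ge1}\|\Delta_t\mathbf 1(\tau>t)\|_2
\le\sum_{t\ge1}\|\Delta_t\|_{2+\eta}\,\mathbb P(\tau>t)^{\eta/(4+2\eta)}\\
&\le2D^{1/(2+\eta)}\sum_{t\ge1}\mathbb P(\tau>t)^{\eta/(4+2\eta)}.
\end{aligned}\tag{3.2}
$$

This is also brief on the page, but it rests on three integral inequalities: Minkowski's for an infinite series in $L^2$, Hölder's, and Minkowski's in $L^{2+\eta}$. Inequality (3.1) replaces all three, and its proof from first principles takes two sentences. Both arguments end by exchanging a limit and an expectation.

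The next result concerns a univariate target. It applies equally to one coordinate of a multivariate target, by projecting all the measures on that coordinate.

**Proposition 3.2.** *Let Assumptions 2.2–2.3 hold, and let $\pi_0P^t\to\pi$ in total variation. For any $m\ge k\ge0$, almost surely,*

$$
\lim_{R\to\infty}\ \sup_{s\in\mathbb R}\big|\hat\pi^R((-\infty,s])-\pi((-\infty,s])\big|=0.
$$

### 3.1 Size of the bias correction

The efficiency analysis of Jacob et al. (2020) rests on a bound for $\mathbb E[\mathrm{BC}_{k:m}^2]$ under a drift condition.

**Assumption 3.1.** There are a measurable function $V:\mathcal X\to[1,\infty)$, a measurable set $\mathcal C$, and constants $\lambda\in(0,1)$ and $b<\infty$ such that $PV\le\lambda V+b\mathbf 1_{\mathcal C}$.

Their version also requires $P$ to be irreducible and aperiodic, and $\mathcal C$ to be small. We do not use these requirements.

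**Proposition 3.3.** *Let Assumptions 2.2–2.3 hold. There is a finite $K$ such that*

$$
\mathbb E[\mathrm{BC}_{k:m}^2]\le\frac{K\,\delta^{\theta k}}{(m-k+1)^2}\qquad\text{for all }m\ge k\ge0,
$$

*in each of the following cases.*

*(a) The moment bound of Assumption 2.1 holds, and $\theta=\eta/(2+\eta)$.*

*(b) Assumption 3.1 holds, $\pi_0(V)<\infty$, the ratio $|h|/V^\beta$ is bounded for some $\beta\in[0,1/2)$, and $\theta=1-2\beta$.*

Case (b) gives the original statement. Its original proof invokes geometric ergodicity, solves the Poisson equation, and extracts a martingale by summation by parts. Here it follows from a rescaled version of (3.1), and the drift condition only supplies a moment bound. In related work, Mendes (2026, Lemma S2.1) treats $m=k$ under convergence and moment bounds in place of a drift condition. Papp and Power (2026, Proposition 2.10) give explicit bounds for contractive couplings and Lipschitz test functions.

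### 3.2 Checking Assumption 2.2

Let $\mathcal D$ be the diagonal of $\mathcal X\times\mathcal X$.

**Proposition 3.4.** *Let Assumption 3.1 hold with $\mathcal C=\{V\le L\}$ and $\alpha:=\lambda+b/(1+L)<1$. Suppose that, for some $\epsilon\in(0,1)$, we have $\bar P(z,\mathcal D)\ge\epsilon$ for all $z\in\mathcal C\times\mathcal C$. Then, for $n\ge1$,*

$$
\mathbb P(\tau>n)\le\Big(1+b+\frac b\epsilon\Big)\pi_0(V)\,\kappa^{n-1},
\qquad \kappa=\frac{b+\alpha\epsilon}{b+\epsilon}\in(0,1).
$$

*In particular, $\pi_0(V)<\infty$ implies Assumption 2.2.*

The original proof counts visits to $\mathcal C\times\mathcal C$ and constructs a supermartingale. We instead borrow the idea of Hairer and Mattingly (2011), who add a constant to the drift function off the diagonal and obtain a contraction in one step.

### 3.3 Heavier tails and other moments

The exponent in (3.1) was chosen for convenience. Separating the two cases for each term, instead of for the maximum, gives a better exponent.

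**Proposition 3.5.** *Let $1\le r<p<\infty$. Suppose that $\mathbb E[h(X_t)]\to\pi(h)$, that $\sup_t\mathbb E[|h(X_t)|^p]<\infty$, that $\tau$ is almost surely finite, and that Assumption 2.3 holds. Suppose also that*

$$
\mathbb E\Big[\tau^r\big(\tau^{r-1}/w_\tau\big)^{r/(p-r)}\Big]<\infty \tag{3.3}
$$

*for some positive, nonincreasing, summable sequence $(w_t)_{t\ge1}$. Then every $H_{k:m}$ has mean $\pi(h)$, a finite $r$-th absolute moment and a finite expected computing time.*

With $w_t=t^{-1-s}$ for $s>0$, condition (3.3) asks for a moment of $\tau$ of order $r(p+s)/(p-r)$. It therefore holds, for small $s$, whenever $\mathbb P(\tau>t)=O(t^{-\gamma})$ with $\gamma>0$ and $1/r>1/p+1/\gamma$. For $r=2$ this recovers Theorem 1 of Middleton et al. (2020). For general $r$ it is the range of exponents in Theorem 11 of Douc et al. (2023).

The proposition also covers cases in which (3.2) gives nothing. Take $r=2$, $p=2+\eta$ and $\gamma=2+4/\eta$, and let $\mathbb P(\tau>t)$ have exact order $(t\log t)^{-\gamma}$. The last series in (3.2) then diverges like $\sum1/(t\log t)$. With $w_t=t^{-1}(1+\log t)^{-2}$, the expectation in (3.3) is $\mathbb E[\tau^\gamma(1+\log\tau)^{\gamma-2}]$. This is finite, by summation by parts and comparison with $\sum1/(t\log^2t)$.

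## 4 Discussion

The validity of the estimator and the bound on its bias correction both follow from comparing the number of terms with the largest term, one trajectory at a time. In the proof of Proposition 3.1, the Markov structure serves only to give $X_t$ and $Y_t$ the same law, so the proof also applies to couplings that are not Markovian.

The constants produced by this comparison are large when $\eta$ is small, and they are not meant for tuning $k$ and $m$. Bounds that use more information on the coupling, such as those of Papp and Power (2026), are better suited to that purpose.

## References

Atchadé, Y. F. and Jacob, P. E. (2024). Unbiased Markov chain Monte Carlo: what, why, and how. arXiv:2406.06851.

Douc, R., Jacob, P. E., Lee, A. and Vats, D. (2023). Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691, version of January 2023.

Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability*, 51A, 377–389.

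Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109–117. Birkhäuser.

Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *Journal of the Royal Statistical Society, Series B*, 82, 543–600. arXiv:1708.03625.

Kloeden, P. E. and Neuenkirch, A. (2007). The pathwise convergence of approximation schemes for stochastic differential equations. *LMS Journal of Computation and Mathematics*, 10, 235–253.

Mendes, E. F. (2026). Inference at a computational budget for integrated likelihood models. arXiv:2612.23338.

Middleton, L., Deligiannidis, G., Doucet, A. and Jacob, P. E. (2020). Unbiased Markov chain Monte Carlo for intractable target distributions. *Electronic Journal of Statistics*, 14, 2842–2891. arXiv:1807.08691.

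Papp, T. P. and Power, S. (2026). Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272.

Vihola, M. (2018). Unbiased estimators and multilevel Monte Carlo. *Operations Research*, 66, 448–462.

Wang, G. and Wang, T. (2023). Unbiased multilevel Monte Carlo methods for intractable distributions: MLMC meets MCMC. *Journal of Machine Learning Research*, 24. arXiv:2204.04808.

Wang, J. and Rhee, C.-H. (2026). Unbiased derivative estimation for stationary mean of parameterized Markov chains. arXiv:2606.11487.

## A Proofs

### A.1 Proof of Proposition 3.1

By Assumption 2.2, all moments of $\tau$ are finite. In particular, the computing time $\max(m,\tau)$ has finite mean.

For $t\ge1$ let $A_t=\max(|h(X_t)|,|h(Y_{t-1})|)$, so that $|\Delta_t|\le2A_t$ and $\mathbb E[A_t^{2+\eta}]\le2D$. Let $M=\max_{1\le t\le\tau}A_t$, attained at an index $s\le\tau$. If $M^\eta\le\tau^4$, then $(\tau M)^2\le\tau^{2+8/\eta}$. If $M^\eta>\tau^4$, then $(\tau M)^2\le M^{2+\eta}/\tau^2\le A_s^{2+\eta}/s^2$. In both cases

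$$
(\tau M)^2\le\tau^{2+8/\eta}+\sum_{t\ge1}\frac{A_t^{2+\eta}}{t^2},
$$

which is (3.1). Hence $\mathbb E[(\tau M)^2]\le\mathbb E[\tau^{2+8/\eta}]+4D<\infty$.

Fix $\ell$ and consider the variables $h(X_\ell)+\sum_{t=\ell+1}^n\Delta_t$ for $n\ge\ell$. Their means telescope to $\mathbb E[h(X_n)]$, because $Y_{t-1}$ has the law of $X_{t-1}$. By Assumption 2.3 they equal $H_\ell$ once $n\ge\tau$, and they are all bounded in absolute value by the square-integrable variable $|h(X_\ell)|+2\tau M$. So $H_\ell$ is square integrable, and dominated convergence gives $\mathbb E[H_\ell]=\lim_n\mathbb E[h(X_n)]=\pi(h)$. Both properties pass to the finite average $H_{k:m}$. ∎

### A.2 Proof of Proposition 3.2

The mean measures $\mu_\pm=\mathbb E[\hat\pi_\pm]$ are finite, since $\mathbb E[\tau]<\infty$. Indicator functions satisfy Assumption 2.1, so Proposition 3.1 gives $\mu_+-\mu_-=\pi$. It remains to apply the classical Glivenko–Cantelli argument to each sign. Fix one, and write $\mu$ for $\mu_\pm$ and $\nu_R$ for $\hat\pi_\pm^R$.

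Given $n\ge1$, use quantiles of $\mu$ to form a finite partition $\mathcal Q$ of $\mathbb R$ into points and open intervals, each interval having $\mu$-mass at most $1/n$. A half-line is a disjoint union of cells and of a subset $B$ of at most one further interval $I\in\mathcal Q$. For that subset,

$$
|\nu_R(B)-\mu(B)|\le\max(\nu_R(I),\mu(I))\le\frac1n+|\nu_R(I)-\mu(I)|.
$$

Therefore

$$
\sup_s\big|\nu_R((-\infty,s])-\mu((-\infty,s])\big|\le\frac1n+\sum_{Q\in\mathcal Q}|\nu_R(Q)-\mu(Q)|.
$$

By the strong law of large numbers, almost surely the finite sum tends to zero as $R\to\infty$, simultaneously for all $n$. Letting $n\to\infty$ concludes the proof. ∎

### A.3 Proof of Proposition 3.3

Let $N=\max(\tau-k-1,0)$ and $M=\max_{1\le j\le N}A_{k+j}$, with $M=0$ if $N=0$. By (2.1),

$$
(m-k+1)\,|\mathrm{BC}_{k:m}|\le\sum_{j=1}^Nj\,|\Delta_{k+j}|\le2N^2M. \tag{A.1}
$$

For $j\ge1$ we have $\mathbb P(N=j)\le\mathbb P(\tau>k+j)\le C\delta^{k+j}$. Thus, for every $q>0$,

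$$
\mathbb E[N^q]\le c_q\delta^k,\qquad c_q=C\sum_{j\ge1}j^q\delta^j<\infty. \tag{A.2}
$$

*Case (a).* Let $u>0$. If $uM^\eta\le N^6$, then $N^4M^2\le u^{-2/\eta}N^{4+12/\eta}$. Otherwise $N\ge1$ and $N^4M^2\le uM^{2+\eta}/N^2$, where $M=A_{k+j}$ for some $j\le N$. In both cases

$$
N^4M^2\le u^{-2/\eta}N^{4+12/\eta}+u\sum_{j\ge1}\frac{A_{k+j}^{2+\eta}}{j^2}.
$$

Choose $u=\delta^{k\eta/(2+\eta)}$, so that $u^{-2/\eta}\delta^k=u$. Taking expectations and using (A.2) gives $\mathbb E[N^4M^2]\le(c_{4+12/\eta}+4D)u$. By (A.1), the claim holds with $K=4c_{4+12/\eta}+16D$.

*Case (b).* Iterating the drift inequality gives $\mathbb E[V(X_t)]\le\pi_0(V)+b/(1-\lambda)$ for all $t$. If $\beta>0$, then $|h|^{1/\beta}$ is at most a constant times $V$. So case (a) applies with $2+\eta=1/\beta$, for which $\eta/(2+\eta)=1-2\beta$. If $\beta=0$, then $M\le\sup|h|<\infty$, and (A.1)–(A.2) give the claim with $K=4c_4\sup|h|^2$. ∎

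### A.4 Proof of Proposition 3.4

The inequality $PV\le\lambda V$ cannot hold everywhere, since it would give $1\le P^nV\le\lambda^nV\to0$. Hence $b>0$ and $L\ge1$, so that $\lambda<\alpha<1$. Put

$$
a=b/\epsilon,\qquad\bar V(x,y)=\tfrac12\big(V(x)+V(y)\big),\qquad W=(a+\bar V)\mathbf 1_{\mathcal D^c}.
$$

On $\mathcal C\times\mathcal C$, the meeting probability is at least $\epsilon$, so

$$
\bar PW\le a(1-\epsilon)+\lambda\bar V+b=a+\lambda\bar V.
$$

Outside $\mathcal C\times\mathcal C$, at most one coordinate lies in $\mathcal C$ and $\bar V\ge(1+L)/2$, so

$$
\bar PW\le a+\lambda\bar V+b/2\le a+\alpha\bar V.
$$

Now $\kappa=(a+\alpha)/(a+1)$, which gives $\kappa(a+\bar V)-(a+\alpha\bar V)=(\kappa-\alpha)(\bar V-1)\ge0$. Thus $\bar PW\le\kappa(a+\bar V)$ everywhere.

Let $e_n=\mathbb E[(a+\bar V(Z_n))\mathbf 1(\tau>n)]$. By the Markov property,

$$
e_{n+1}=\mathbb E\big[\mathbf 1(\tau>n)\,\bar PW(Z_n)\big]\le\kappa e_n.
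$$

The result follows from $\mathbb P(\tau>n)\le e_n$ and $e_1\le a+b+\pi_0(V)\le(1+a+b)\pi_0(V)$. ∎

### A.5 Proof of Proposition 3.5

Let $S=\sum_{t=1}^\tau A_t$. By convexity, $S^r\le\sum_{t=1}^\tau\tau^{r-1}A_t^r$. If $w_\tau A_t^{p-r}\le\tau^{r-1}$, the $t$-th term of this sum is at most $\tau^{r-1}(\tau^{r-1}/w_\tau)^{r/(p-r)}$. Otherwise it is at most $w_\tau A_t^p\le w_tA_t^p$. Therefore

$$
S^r\le\tau^r\big(\tau^{r-1}/w_\tau\big)^{r/(p-r)}+\sum_{t\ge1}w_tA_t^p,
$$

and the right-hand side has finite mean. The last paragraph of Section A.1 now applies with the dominating variable $|h(X_\ell)|+2S$, which has a finite $r$-th moment. Finally, $\tau^{r-1}/w_\tau\ge1/w_1$, so (3.3) implies $\mathbb E[\tau]<\infty$ and the expected computing time is finite. ∎
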